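# On the Additivity of Embedding Dimension Across Notions of Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruction-following retrievers ask one document vector to serve many notions of relevance. Concatenating a specialist embedding for each notion always works, and the hope behind general-purpose models is that a shared vector can be far smaller. In this work we prove a direct sum theorem that limits this hope when the notions concern independent facets of a document. It holds for arbitrary relevance matrices and assumes no margin and no bound on precision. Up to polylogarithmic factors, the shared dimension is at least the total size of separate multi-vector indexes, one per notion. It is also at least the sum of the square roots of the single-vector dimensions, and at least the sum of Forster's spectral bounds. For $r$ random top-$k$ tasks this determines the dimension to be $rk$, again up to polylogarithmic factors. All bounds already hold on a corpus of polynomial size.

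## 1 Introduction

Dense retrievers were first trained for one meaning of "relevant." They now take an instruction that selects among many (Su et al., 2022; Weller et al., 2024). The same program may be retrieved for its topic, for the algorithm it uses, or for the libraries it calls. Documents are indexed before the instruction is known, so one vector has to be ready for all of these.

Weller et al. (2025) argued that this trend must run into the embedding dimension. They proved a packing bound for returning all top-$k$ sets with a margin. Later work showed that this particular demand is mild: $2k$ dimensions suffice without a margin (Wang et al., 2026), and $O(k\log(n/k))$ suffice for a margin of optimal order (Bangachev et al., 2026). These results leave open the question that motivated them: **what does each additional notion of relevance cost?**

The answer is not obvious. A ranking tolerates large changes in the scores, so different notions could occupy overlapping directions and absorb each other's interference. With unbounded precision they could also work at very different scales. Counting bits does not help, since one real coordinate can store a whole document.

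We show that such sharing has limited power. Any shared embedding of dimension $D$ can be taken apart into one embedding per notion, and **the sizes of the parts add up to $D$ times a polylogarithmic factor**. Each part uses polylogarithmically many vectors per document. If the parts must be single vectors, we lose a square.

Our contributions are: (1) a direct sum theorem for embedding dimension that applies to every collection of relevance matrices, (2) a bound for random tasks that is tight up to logarithms, and (3) polynomial-size corpora on which no choice of vectors, even one optimized on the test set, beats these bounds.

## 2 Related Work

### 2.1 Limits of Embedding Models

Besides the top-$k$ results above, recent work separates single-vector from multi-vector models, for approximating scores (Jayaram, 2026) and for ranking (Agarwal et al., 2026). Those papers construct one hard task. We ask how the costs of arbitrary tasks combine.

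The closest work in retrieval is by Zhang et al. (2026), who bound the dimension needed to approximate several objectives' score matrices in Frobenius norm. We require only correct rankings, which leaves the scores free.

### 2.2 Sign-Rank and Direct Sums

Embedding dimension without a margin is sign-rank (Paturi & Simon, 1986). Its standard lower bounds include VC dimension, counting (Alon et al., 1985) and the spectral method of Forster (2002). Bun & Juvekar (2026) give a recent overview. VC dimension adds over independent tasks, but it is only logarithmic in the size of each. Forster's bound applied to $r$ copies of a task grows at most like $\sqrt r$.

Direct sum theorems are well studied in bounded-error communication (Chakrabarti et al., 2001; Barak et al., 2010), and Hanneke et al. (2024) raise direct sum questions in learning theory. We know of no earlier theorem of this kind for the sign-rank of general matrices.

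### 2.3 Geometric Tools

As in the communication literature, we charge each task its share of a potential and then compress it. We use matrix scaling (Sinkhorn, 1964), determinant-maximizing designs (Kiefer & Wolfowitz, 1960), a leave-one-out bound on leverage (Cohen et al., 2015), and random subspaces in the manner of Gordon (1988). The new ingredient is the potential of Lemma 4, whose range does not depend on the margin.

## 3 Representational Capacity of Shared Embeddings

In this section we define the multi-task retrieval problem and prove the main bound.

**Setup.** A *task* is a relevance (qrel) matrix $A\in\{\pm1\}^{m\times n}$. A row $y$ is a query. A column $a$ is a possible *value* of the document facet that the task concerns.

Let $\dim(A)$ be the least $d$ for which there are $u_y,v_a\in\mathbb R^d$ with $A(y,a)\langle u_y,v_a\rangle>0$ for all $y,a$. This is the sign-rank. It is within one of the dimension needed to rank relevant above irrelevant values for every query (Weller et al., 2025, Appendix D).

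Let $\dim_J(A)$ be the least $d$ when each value has $J$ vectors in $\mathbb R^d$ and $A(y,a)$ must be the sign of
$$\max_{j\le J}\langle u_y,v_{a,j}\rangle+\min_{j\le J}\langle u_y,v_{a,j}\rangle .$$
This is a two-sided form of MaxSim (Khattab & Zaharia, 2020) in which the strongest match, positive or negative, decides. Note that $\dim_1=\dim$.

Given tasks $A_i\in\{\pm1\}^{m_i\times n_i}$, a *document* is a tuple $x=(x_1,\dots,x_r)$ of values. A query is a pair $(i,y)$, where $i$ is the instruction. The *sum* $A_1\oplus\dots\oplus A_r$ has entry $A_i(y,x_i)$ in row $(i,y)$ and column $x$. By concatenation, its dimension is at most $\sum_i\dim(A_i)$.

Throughout, $N\ge2$ is an upper bound on $\sum_i m_in_i$, and $\Lambda=\log(2N)$. Logarithms are natural unless a base is shown, $\|A\|$ is the spectral norm, and $O(\cdot)$ hides universal constants.

**Theorem 1 (Direct sum).** *There is a universal constant $C$ such that for all tasks $A_1,\dots,A_r$, with $D=\dim(A_1\oplus\dots\oplus A_r)$ and $J=\lceil C\Lambda^5\rceil$,*

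$$\text{(a)}\qquad\sum_i\dim_J(A_i)\le C\Lambda^9(D+r),$$

$$\text{(b)}\qquad\sum_i\sqrt{\dim(A_i)}\le C\Lambda^5(D+r),$$

$$\text{(c)}\qquad\sum_i\frac{\sqrt{m_in_i}}{\|A_i\|}\le C\Lambda^4(D+r).$$

The term $r$ only accounts for trivial tasks. Suppose every task has a query with both a relevant and an irrelevant value. These $r$ queries realize all $2^r$ sign patterns, so their vectors are linearly independent and $D\ge r$.

Call a set of documents *rich* if, for every $i$ and $a$, it contains at least half of the documents with $x_i=a$.

**Proposition 1.** *Suppose a rich set of documents has an embedding in $\mathbb R^D$ that is correct for all queries. Then each of (a), (b), (c) holds after deleting at most half of the columns of every $A_i$, with exponents $8,\ 9/2,\ 4$ in place of $9,\ 5,\ 4$.*

*Proof of Theorem 1.* Deleting at most half of the columns lowers a term of (c) by a factor of at most $\sqrt2$, so (c) follows.

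Let $\kappa$ be $\dim$ or $\dim_J$. By concatenation, $\kappa$ is subadditive over partitions of the columns. Hence every $A_i$ has a *core*: a nonempty set of columns such that any subset containing at least half of them has $\kappa\ge\kappa(A_i)/(1+\log_2n_i)$. Otherwise, repeatedly removing at least half of the remaining columns would contradict subadditivity. Applying Proposition 1 to the cores gives (a) and (b). ∎

Sections 3.1–3.5 prove Proposition 1. Write $u_{i,y}$ and $v(x)$ for the given vectors, and set $v(x)=0$ outside the rich set. An *entry* is a triple $e=(i,y,a)$. Let $X$ be a uniformly random document from the full product.

### 3.1 Balancing the Scores

The first step removes the need for a margin.

**Lemma 1.** *After multiplying each $v(x)$ by a positive number, every entry $e=(i,y,a)$ has a positive multiple $g_e$ of $A_i(y,a)u_{i,y}$ such that*
$$\mathbb E[\langle g_e,v(X)\rangle\mid X_i=a]=1,\qquad 0\le\langle g_e,v(x)\rangle\le2N\quad\text{whenever }x_i=a .$$

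*Proof.* Consider the pairs $(e,x)$ with $x$ in the rich set and $x_i=a$. For these, $s_{ex}=A_i(y,a)\langle u_{i,y},v(x)\rangle$ is positive. Minimize
$$\sum_{(e,x)}\big(s_{ex}\exp(\alpha_e+\beta_x)-\alpha_e-\beta_x\big).$$
This is a coercive function of the array $(\alpha_e+\beta_x)$, which ranges over a linear space. So the minimum is attained.

At the minimum, the numbers $s_{ex}\exp(\alpha_e+\beta_x)$ average to $1$ for each fixed $e$ and for each fixed $x$. A document occurs in at most $N$ pairs, so each number is at most $N$. By richness, the conditional expectation in the statement now lies in $[1/2,1]$. Scale each $g_e$ by a further factor of at most $2$. ∎

### 3.2 Revealing a Pool of Tasks

We will measure one task against a *pool* $P\subseteq[r]$ of other tasks whose values $X_P$ have been revealed.

Fix $\theta\in\{0,1/2\}$ and let $X'$ be an independent copy of $X$. Form a document $Z$ as follows. For $j\in P$, set $Z_j=X_j$. Independently for each $j\notin P$, set $Z_j=X'_j$ with probability $\theta$, and otherwise draw a fresh uniform value. Define
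$$v_P=\mathbb E[v(Z)\mid X,X'].$$
This depends only on $X_P$ and $X'$. For $\theta=0$ it is $\mathbb E[v(X)\mid X_P]$. We use $\theta=0$ for (b) and (c), and $\theta=1/2$ for (a).

Let $G(P)$ be the set of entries $(j,y,X_j)$ with $j\in P$. Let $\|\cdot\|_2$ denote the $L^2$ norm over $X'$ alone. For $e\in G(P)$, put
$$p_e(P)=\|1+\langle g_e,v_P\rangle\|_2\ge1.$$
For $i\notin P$, put
$$P^+=P\cup\{i\},\qquad \delta=v_{P^+}-v_P,\qquad \Delta_e=\frac{\|\langle g_e,\delta\rangle\|_2}{p_e(P)},\qquad\rho_e=\frac{p_e(P^+)}{p_e(P)}.$$
The triangle inequality gives $|\rho_e-1|\le\Delta_e$.

Let $\psi(z)=z\log z-z+1$. We use Shearer's inequality (Chung et al., 1986) in the following form. If $f$ is a probability density with respect to $n$ independent uniform variables, and $S$ is a uniform $t$-subset of them, then
$$\mathbb E\,\psi\big(\mathbb E[f\mid X_S]\big)\le\frac tn\,\mathbb E[f\log f]\le\frac tn\log\max f.\tag{1}$$

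**Lemma 2.** *Fix $P$, $X_P$ and $e\in G(P)$. With expectations over $X_i$,*
$$\sum_{i\notin P}\mathbb E\min(\Delta_e^2,\Delta_e)\le O(\Lambda),\qquad\sum_{i\notin P}(\mathbb E\rho_e-1)\le O(\Lambda).$$
*If $\theta=1/2$, then also $\sum_{i\notin P}\mathbb E\Delta_e^2\le O(\Lambda)$.*

*Proof.* Let $f=1+\langle g_e,v(X_P,\cdot)\rangle$, a function of the unrevealed values with range in $[1,2N+1]$.

If $\theta=0$, then $\rho_e=\mathbb E[f\mid X_i]/\mathbb Ef$ has mean $1$, and $\Delta_e=|\rho_e-1|$. We have $\psi(\rho_e)\ge\frac13\min(\Delta_e^2,\Delta_e)$. Apply (1) to $f/\mathbb Ef$ with $t=1$.

If $\theta=1/2$, take the orthogonal decomposition $f=\sum_Sf_S$ of Efron & Stein (1981). Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Then
$$1+\langle g_e,v_P\rangle=\sum_S2^{-|S|}f_S(X').$$
Passing to $P^+$ doubles each term with $i\in S$ and replaces $X'_i$ by $X_i$ in it. With $p=p_e(P)$ and $I_i=\sum_{S\ni i}4^{-|S|}\|f_S\|_2^2$, this gives
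$$\mathbb E\Delta_e^2=5I_i/p^2,\qquad\mathbb E\rho_e^2=1+3I_i/p^2 .$$
In particular $\mathbb E\rho_e-1\le3I_i/p^2$.

Finally, split $\sum_iI_i=\sum_S|S|4^{-|S|}\|f_S\|_2^2$ at $|S|=2\log_2(2N+1)$. The small sets contribute $O(\Lambda)p^2$. Since $|S|4^{-|S|}\le2^{-|S|}$, the large sets contribute at most $1\le p^2$. ∎

Let $T=1+\lfloor(r-1)/(16\Lambda)\rfloor$. A *random pool for task $i$* is drawn by choosing $t$ uniformly from $\{0,\dots,T-1\}$, then a uniform $t$-subset $P$ of $[r]\setminus\{i\}$, and then $X_P$. We write $\mathbb E_i$ for expectation over this pool and the independent value $X_i$. Note that $r\le17\Lambda T$ and $t\le r/2$.

**Lemma 3.** *Fix $e=(i,y,a)$ and $X_i=a$. With probability at least $1/2$ over a random pool for task $i$, we have $\mathbb E_{X'}\langle g_e,v_{P^+}\rangle\ge1/2$.*

*Proof.* This quantity is $\sigma=\mathbb E[f\mid X_P]$, where $f$ is $\langle g_e,v\rangle$ restricted to $x_i=a$. By Lemma 1, $f$ is a density bounded by $2N$. If $t=0$ then $\sigma=1$. Otherwise (1) gives $\mathbb E\psi(\sigma)\le t\Lambda/(r-1)\le1/16$. Now use that $\psi\ge0$ everywhere and $\psi\ge1/8$ on $[0,1/2]$. ∎

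### 3.3 One More Task Uses Few Directions

The next lemma builds a Euclidean norm from the pool alone. In this norm, revealing one more value moves the document only a short distance. The new task's queries are also insensitive to perturbations outside a few directions.

**Lemma 4.** *There are positive definite matrices $Q$, depending only on $(P,X_P)$, and subspaces $F\subseteq\mathbb R^D$, depending also on $(i,X_i)$, with the following properties. Write $|z|_Q^2=z^\top Qz$ and $b^2=\mathbb E_{X'}|\delta|_Q^2$.*

1. *For every $z\in F$ and every entry $e=(i,y,X_i)$, we have $|\langle g_e,z\rangle|\le6\,p_e(P^+)\,|z|_Q$.*
2. *$\sum_i\mathbb E_i\operatorname{codim}F=O(D\Lambda^3)$.*
3. *If $\theta=0$, then $\sum_i\mathbb E_i\,b=O(r+D\Lambda)$. If $\theta=1/2$, then $\sum_i\mathbb E_i\,b^2=O(r+D\Lambda)$.*

*Proof.* **The potential.** Fix $\tau>0$ with $8\tau\max_x|v(x)|^2\le1$, and let
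$$U_P=\tau I+(2N)^{-3}\sum_{e\in G(P)}g_eg_e^\top .$$
Since $|\langle g_e,\delta\rangle|\le2N$ for $e\in G(P)$, we always have $\delta^\top U_P\delta\le1$. With $h_e=g_e/p_e(P)$, define
$$\Phi(P)=\max_{w\ge0}\Big[\log\det\Big(U_P+\sum_{e\in G(P)}w_eh_eh_e^\top\Big)-\sum_ew_e\Big]-\log\det U_P .$$
Fix a maximizer $w$, and let $Q=U_P+\sum_ew_eh_eh_e^\top$.

The optimality conditions say that $h_e^\top Q^{-1}h_e\le1$, with equality when $w_e>0$. Thus $w_e=\operatorname{tr}(Q^{-1}w_eh_eh_e^\top)$, which gives $w_e\le1$ and $\sum_ew_e\le D$. It follows that
$$U_P\preceq Q\preceq(2N)^4U_P,\qquad0\le\Phi(P)\le4D\Lambda.\tag{2}$$

Order the tasks uniformly at random, let $P_t$ be the first $t$ of them, and let $i$ be the next one. For any function of $(P,i,X_{P^+})$, the operator $\sum_i\mathbb E_i$ equals $\frac rT\sum_{t<T}\mathbb E$ in this experiment. Given $P_t$, the task $i$ is uniform among at least $r/2$ choices.

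**Property 3.** We have $b^2\le1+\sum_ew_e\Delta_e^2$. The weights do not depend on $(i,X_i)$, so Lemma 2 settles the case $\theta=1/2$.

If $\theta=0$, then $\Delta_e=|\langle h_e,\delta\rangle|\le b$ by Cauchy–Schwarz. So $\Delta_e^2\le\max(1,b)\min(\Delta_e^2,\Delta_e)$, and therefore
$$b\le1+\sum_ew_e\min(\Delta_e^2,\Delta_e).$$
Lemma 2 applies again.

For the other properties, we bound $\Phi(P^+)$ from below by building a feasible solution in three steps.

**Step 1: update the old entries.** Let $\eta_e=\max(1/2,\rho_e)$. In the problem for $P^+$, give each $e\in G(P)$ the weight $w_e\rho_e^2/\eta_e^2\le w_e$. Together with $U_P$, these entries contribute
$$Q'=U_P+\sum_ew_e\eta_e^{-2}h_eh_e^\top\preceq4Q .$$
The function $\xi\mapsto\log\det(U_P+\sum_e\exp(\xi_e)w_eh_eh_e^\top)$ is convex, because the determinant is a polynomial in the $\exp(\xi_e)$ with nonnegative coefficients. Its gradient at $0$ is $w$. Hence
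$$\log\det Q'\ge\log\det Q-2\sum_ew_e\log\eta_e\ge\log\det Q-\varepsilon,$$
where $\varepsilon=2\sum_ew_e(\eta_e-1)$. Since $\eta_e\le\rho_e+2\min(\Delta_e^2,\Delta_e)$, Lemma 2 gives $\mathbb E\varepsilon\le O(D\Lambda/r)$.

**Step 2: update $U$.** Let $W=U_{P^+}-U_P$, and let $\lambda_j$ be the eigenvalues of $U_P^{-1}W$. Put
$$\ell=\operatorname{tr}(U_{P^+}^{-1}W)=\sum_j\frac{\lambda_j}{1+\lambda_j}.$$
Given $P_{t+1}$ and $X$, the last task is uniform in $P_{t+1}$, and the corresponding traces sum to at most $D$. So $\mathbb E\ell\le D/(t+1)$.

By (2), $Q'\preceq BU_P$ with $B=(2N)^5$. Adding $W$ therefore raises $\log\det Q'$ by at least $\sum_j\log(1+\lambda_j/B)$. It raises $\log\det U_P$ by $\sum_j\log(1+\lambda_j)$. The net loss is at most
$$\sum_j\min(\lambda_j,\log B)\le10\Lambda\ell .$$

**Step 3: add the new entries.** Start with $R=Q'+W$, and consider the vectors $h=g_e/p_e(P^+)$ for $e=(i,y,X_i)$. While one of them has $h^\top R^{-1}h>7$, add $hh^\top$ to $R$. Each addition costs one unit of weight and raises $\log\det R$ by more than $\log8>2$. By (2) the process stops, say after $k$ additions. Altogether,
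$$\Phi(P^+)\ge\Phi(P)-\varepsilon-10\Lambda\ell+k .$$
Summing over $t<T$ and using (2) yields $\sum_{t<T}\mathbb E(k+2\ell)=O(D\Lambda^2)$.

**Properties 1 and 2.** Take the span of the eigenvectors of $U_P^{-1}W$ with $\lambda_j\le1$. Let $F$ be the subspace of this span that is orthogonal to the $k$ added vectors. Then $\operatorname{codim}F\le k+2\ell$. Since $r/T\le17\Lambda$, Property 2 follows.

For $z\in F$, the final matrix $R$ satisfies
$$z^\top Rz\le z^\top Q'z+z^\top U_Pz\le5|z|_Q^2.$$
Thus $\langle h,z\rangle^2\le35|z|_Q^2$ for every new vector $h$, which is Property 1. ∎

### 3.4 Extracting Single-Vector Embeddings

The subspace $F$ depends on the value $a$, whereas an embedding needs one space for all values. A random subspace provides it. Below, $\Pi_F$ denotes orthogonal projection onto $F$.

**Lemma 5.** *In a Euclidean space, let $F_1,\dots,F_n$ be subspaces of codimension at most $k$. Let $\delta_1,\dots,\delta_n$ have norm at most $b$, and let $u_1,\dots,u_m$ be any vectors. Then some subspace of dimension $O(k+(1+b^2)\log(2mn))$ contains vectors $\delta'_j$ with*
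$$|\langle u_y,\delta'_j-\delta_j\rangle|\le|\Pi_{F_j}u_y|\qquad\text{for all }y,j.$$

*Proof.* Let $\Gamma$ have $d\ge16(k+1)$ independent standard Gaussian columns. Fix $j$. Write $\Gamma=\Gamma_0+\Gamma_1$ for the projections onto $F_j\cap\delta_j^\perp$ and onto its orthogonal complement. These are independent. The complement contains $\delta_j$ and has dimension at most $k+1$.

The least singular value of a $k'\times d$ Gaussian matrix is below $\sqrt d-\sqrt{k'}-t$ with probability at most $\exp(-t^2/2)$ (Davidson & Szarek, 2001). So, except with probability $\exp(-d/32)$, the least-norm solution of $\Gamma_1\alpha=\delta_j$ has $|\alpha|\le2b/\sqrt d$.

Put $\delta'_j=\Gamma\alpha$. Given $\Gamma_1$, the error $\langle u_y,\Gamma_0\alpha\rangle$ is a centered Gaussian with standard deviation at most $2b|\Pi_{F_j}u_y|/\sqrt d$. A union bound over $y$ and $j$ finishes the proof. ∎

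For $c\ge1$, a *$c$-certificate* for a task $A$ consists of vectors $u_y,v_a$ and subspaces $F_a$ of a Euclidean space such that
$$\operatorname{codim}F_a\le c,\qquad|v_a|\le c,\qquad A(y,a)\langle u_y,v_a\rangle>|\Pi_{F_a}u_y| .$$

**Lemma 6.** *If an $m\times n$ task $A$ has a $c$-certificate, then $\dim(A)=O(c^2\log(2mn))$ and $\sqrt{mn}/\|A\|\le4c$.*

*Proof.* The first claim is Lemma 5 applied to the vectors $v_a$.

The second is a regularized form of Forster's argument, using a convex program like that of Barthe (1998). If $m\le2c$, it follows from $\|A\|\ge\sqrt n$, so assume $m>2c$. We may make the $u_y$ linearly independent by giving each a tiny new coordinate, and adding these coordinates to every $F_a$.

Let $M=I+\sum_y\exp(\xi_y)u_yu_y^\top$, and minimize $\log\det M-\frac{2c}m\sum_y\xi_y$ over $\xi$. By linear independence, $\det M$ is at least a positive constant times $\prod_y\max(1,\exp\xi_y)$, so the minimum is attained. There, the unit vectors $\hat u_y$ in the directions $M^{-1/2}u_y$ satisfy
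$$\frac{2c}m\sum_y\hat u_y\hat u_y^\top=I-M^{-1}.\tag{3}$$

Fix $a$, and put $v'_a=M^{1/2}v_a$ and $E=M^{-1/2}F_a^\perp$. Since $M^{-1/2}$ is a contraction, $A(y,a)\langle\hat u_y,v'_a\rangle>\operatorname{dist}(\hat u_y,E)$. By (3) and $\dim E\le c$, the squared distances average at least $1/2$. They are at most $1$, so
$$\beta:=\frac1m\sum_y|\langle\hat u_y,v'_a\rangle|\ge\frac12.$$
Using (3) again,
$$|v'_a|^2=|v_a|^2+\frac{2c}m\sum_y\langle\hat u_y,v'_a\rangle^2\le(c+2c\beta)|v'_a|\le4c\beta|v'_a| .$$
Summing over $a$, we obtain
$$\frac{mn}{4c}\le\sum_{y,a}A(y,a)\Big\langle\hat u_y,\frac{v'_a}{|v'_a|}\Big\rangle\le\|A\|\sqrt{mn}.\qquad∎$$

*Proof of Proposition 1, (b) and (c).* Take $\theta=0$, and let $c_i=1+\mathbb E_i(\operatorname{codim}F+b)$. Lemma 4 gives $\sum_ic_i=O(r+D\Lambda^3)$.

Fix $i$. Draw $L=\lceil8\log(10N)\rceil$ independent random pools $P_1,\dots,P_L$ for task $i$, each with its own values, and draw one uniform value $a$. Let $Q_l,F_l,\delta_l,b_l$ be the resulting objects. For $e=(i,y,a)$, put $s_l=\langle g_e,v_{P_l^+}\rangle\ge0$, so that $p_e(P_l^+)=1+s_l$.

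Each of the following holds with probability at least $0.9$:

- $\sum_l(\operatorname{codim}F_l+b_l)\le10Lc_i$, by Markov's inequality.
- $\sum_ls_l\ge L/8$ for every $y$, by Lemma 3, Hoeffding's inequality and a union bound.

Fix pools for which both hold for at least half of the values $a$, and keep those values. In $\mathbb R\oplus(\mathbb R^D)^L$, define the linear map
$$u\mapsto\tilde u=\Big(\sum_l\langle u,v_{P_l}\rangle,\ Q_1^{-1/2}u,\dots,Q_L^{-1/2}u\Big),$$
which does not depend on $a$. Also define
$$\tilde v_a=(1,\ Q_1^{1/2}\delta_1,\dots,Q_L^{1/2}\delta_L),\qquad\tilde F_a=\{0\}\oplus\bigoplus_lQ_l^{1/2}F_l .$$
Then $\langle\tilde g_e,\tilde v_a\rangle=\sum_ls_l>0$, while Property 1 gives
$$|\Pi_{\tilde F_a}\tilde g_e|\le6\sum_l(1+s_l)\le54\sum_ls_l .$$
Recall that $g_e$ is a positive multiple of $A_i(y,a)u_{i,y}$. So $\tilde u_{i,y}$, $55\tilde v_a$ and $\tilde F_a$ form an $O(\Lambda c_i)$-certificate for the kept columns. Apply Lemma 6 and sum over $i$. ∎

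### 3.5 Extracting Multi-Vector Embeddings

The square in (b) arises because, for $\theta=0$, we control $\mathbb E b$ and not $\mathbb E b^2$. The difference comes from scores that are occasionally far above their mean. Taking $\theta=1/2$ controls $\mathbb E b^2$, but then the error in Lemma 5 can exceed the mean score. The rare large scores have the correct sign, however, and a few extra vectors can detect them.

*Proof of Proposition 1, (a).* Take $\theta=1/2$, and let $c_i=1+\mathbb E_i(\operatorname{codim}F+b^2)$. Again $\sum_ic_i=O(r+D\Lambda^3)$. Fix $i$, and draw $L$ pools and a value $a$ as before. For a large constant $C_0$, set
$$K=C_0\sqrt\Lambda,\qquad H=2K+20,\qquad q_0=\frac1{432\Lambda H^2}.$$

**The vectors.** For each pool we define a list of linear operations on functions $f(X')$. The first is $f\mapsto18H^2\,\mathbb Ef$. The others have the form
$$f\mapsto2^{-j}\sum_{\nu=1}^{4^j}\big(f(X^{(\nu)})-\mathbb Ef\big),$$
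where the $X^{(\nu)}$ are independent uniform documents. We take $\lceil2q_0^{-1}\log(10NL)\rceil$ independent operations at each level $j=0,\dots,\lfloor\log_2(2N)\rfloor$. There are at most $3\Lambda$ levels, and $O(\Lambda^5)$ operations over all pools.

Applying an operation to $v_{P^+}=v_P+\delta$ gives a vector $\zeta=\zeta^0+\delta^*$, where $\zeta^0$ does not depend on $a$. For the first operation, $|\delta^*|_Q\le18H^2b$. For the others, $\mathbb E|\delta^*|_Q^2\le b^2$. We *discard* one of these other vectors if $|\delta^*|_Q^2>2b^2/q_0$, which has probability at most $q_0/2$. Every retained vector has $|\delta^*|_Q=O(\Lambda b)$.

**Their scores.** Fix a pool and $e=(i,y,a)$. Let $s=\langle g_e,v_{P^+}\rangle\in[0,2N]$, a function of $X'$, and let $p=p_e(P^+)=\|1+s\|_2$.

Since $s\ge0$, we have $\mathbb E\exp(-\lambda(s-\mathbb Es))\le\exp(\lambda^2p^2/2)$ for $\lambda\ge0$. Hence every operation satisfies
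$$\Pr[\langle g_e,\zeta\rangle<-Kp]\le\exp(-K^2/2).\tag{4}$$

Call the pool *good* for $e$ if $\|s\|_2\ge1/2$, in which case $\|s\|_2\ge p/3$. We claim that a good pool has a retained vector with
$$\langle g_e,\zeta\rangle\ge(H-3)p,\tag{5}$$
except with probability $1/(10NL)$.

If $\mathbb Es\ge p/(18H)$, the first operation gives (5). Otherwise $\mathbb E[s^2;\,s\le Hp]\le p^2/18$, so $\mathbb E[s^2;\,s>Hp]\ge p^2/18$. One of the intervals $(2^jHp,\,2^{j+1}Hp]$ therefore carries at least $p^2/(54\Lambda)$ of the second moment. For this $j$, the probability $q=\Pr[s>2^jHp]$ satisfies
$$2q_0\le4^jq\le H^{-2},$$
where the upper bound is Markov's inequality.

Consider one operation at level $j$. Let $\mathcal E_\nu$ be the event that $s(X^{(\nu)})>2^jHp$ and that the other terms contribute at least $-2p$ to the score. Since $\mathbb Es\le p$, this event implies (5). By Chebyshev's inequality, $\Pr[\mathcal E_\nu]\ge3q/4$. Any two of these events occur together with probability at most $q^2$. So their union has probability at least
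$$\tfrac34\,4^jq-\tfrac12(4^jq)^2\ge q_0.$$
Each operation at this level thus yields a retained vector satisfying (5) with probability at least $q_0/2$. The repetitions prove the claim.

**The embedding.** Each of the following has probability at least $0.9$:

- Every pool has $\operatorname{codim}F+b^2\le10Lc_i$, by Markov's inequality.
- Every entry $(i,y,a)$ has a good pool, by Lemma 3.
- For every such entry, every good pool has a retained vector satisfying (5).
- For every such entry, every score in every pool is at least $-Kp$, by (4) with $C_0$ large.

Fix pools and operations for which all four hold for at least half of the values $a$, and keep those values.

For each pool, apply Lemma 5 in the $Q$ inner product to the retained $\delta^*$ of all kept values. By Property 1, this moves them into a subspace of dimension $O(\Lambda^4c_i)$ and changes each score $\langle g_e,\zeta\rangle$ by at most $6p$. Replace the discarded vectors by $0$. Together with the $\zeta^0$, the resulting vectors over all pools and kept values span $O(\Lambda^5c_i)$ dimensions. Project the queries $u_{i,y}$ onto this span.

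For an entry $e$, let $p^*\ge1$ be the largest $p$ among its good pools. A pool that is not good has $p\le3/2$, so every pool has $p\le\frac32p^*$. The largest score of $g_e$ is at least $(H-9)p^*$, and the smallest is at least $-\frac32(K+6)p^*$. Their sum is positive.

Since $g_e$ is a positive multiple of $A_i(y,a)u_{i,y}$, the two-sided score of $u_{i,y}$ has sign $A_i(y,a)$. Thus the kept columns have $\dim_J=O(\Lambda^5c_i)$. Summing over $i$ completes the proof. ∎

### 3.6 Implications

**Storage.** Suppose a shared vector of dimension $D$ serves $r$ nontrivial tasks. By (a), separate indexes serve the same tasks with $O(\Lambda^{14}D)$ real numbers per document in total. Sharing a vector among independent notions of relevance therefore saves at most a polylogarithmic factor.

**Number of instructions.** By (b), a model of dimension $D$ can serve at most $O(\Lambda^5D/\sqrt d)$ independent nontrivial tasks that each need dimension $d$. This holds whatever makes those tasks hard.

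**An explicit instance.** For $r$ copies of an $n\times n$ Hadamard matrix, Forster's bound applied to the sum gives at most $\sqrt{rn}$. Part (c) gives $\Omega(r\sqrt n/\Lambda^4)$.

## 4 Concrete Connection: Random Qrels

For typical tasks there is no square-root loss, and concatenation is nearly optimal among single-vector embeddings. A *random top-$k$ task* has $n$ queries and $n$ values. Each query is relevant to an independent uniform $k$-subset of the values.

**Corollary 1.** *Let $1\le k\le n/2$, and let $A_1,\dots,A_r$ be random top-$k$ tasks, with any dependence between tasks. With probability at least $1-2^{1-kn/2}$,*
$$\Omega\Big(\frac{rk}{\log^{15}(rn)}\Big)\le\dim(A_1\oplus\dots\oplus A_r)\le r(2k+1).$$

*Proof.* Each task has dimension at most $2k+1$ (Alon et al., 1985), which gives the upper bound.

For the lower bound we use Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995): $M$ real polynomials of degree at most $t$ in $V$ variables take at most $(8\mathrm e\,tM)^V$ sign patterns in $\{-,0,+\}^M$.

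Take $N=rn^2$. A two-sided score is positive exactly when some $j$ has $\langle u_y,v_{a,j}+v_{a,j'}\rangle>0$ for all $j'$. So at most $(16\mathrm e\,n^2J^2)^{2dJn}$ tasks have $\dim_J\le d$. This is at most $2^{kn/2}$ when $d\le ck/\Lambda^6$, for a small constant $c$.

There are $\binom nk^n\ge2^{kn}$ equally likely tasks. By Markov's inequality, with the stated probability at least half of the $A_i$ have $\dim_J(A_i)>ck/\Lambda^6$. Apply Theorem 1(a), together with $D\ge r$. ∎

The table compares this with the standard bounds when $r=n=2k$.

| Method | Bound on the shared dimension |
|---|---|
| Restricting to one task | lower bound of at most $n+1$ |
| Forster's bound on the sum | lower bound of at most $n$ |
| VC dimension | lower bound of at most $n\log_2n$ |
| Corollary 1 | lower bound $\Omega(n^2/\log^{15}n)$ |
| Concatenation | upper bound $n(n+1)$ |

## 5 Concrete Connection: Small Corpora

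The full sum has exponentially many documents, while a benchmark can contain only a few of them. A polynomial number is enough.

**Corollary 2.** *For any tasks $A_1,\dots,A_r$, there is a corpus of $O(N^4)$ documents such that (a), (b) and (c) hold for the dimension $D$ of every embedding that is correct on this corpus.*

*Proof.* Fix one of the inequalities. Restrict each task to its core, or keep all columns in case (c). There are at most $N$ queries, so after passing to their span we may assume $D\le N$.

For a list of query vectors, let $\mathcal S$ be the set of documents for which a correct document vector exists. By Gordan's alternative, a document lies outside $\mathcal S$ exactly when its signed query vectors have a nontrivial nonnegative linear dependence. Such a dependence can be taken on a minimal dependent set. By Cramer's rule, $\mathcal S$ is then determined by the signs of the at most $4^N$ minors of the query matrix. Warren's theorem leaves $\exp(O(N^3))$ possibilities for $\mathcal S$.

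If $D$ violates the inequality, then $\mathcal S$ is not rich, by Proposition 1 and the proof of Theorem 1. It therefore misses at least a $1/(2N)$ fraction of the documents. By a union bound, with positive probability a uniform sample of $O(N^4)$ documents lies inside no such $\mathcal S$. Take the union of the samples for the three inequalities. ∎

The corollary covers the free embeddings of Weller et al. (2025), in which all vectors are optimized directly on the test qrels, for every loss function and optimizer.

## 6 Conclusion

We proved a direct sum theorem for embedding dimension that needs no assumption on the tasks or on the margin. A vector that serves many independent notions of relevance contains a small index for each of them, and the sizes of these indexes add. For random top-$k$ tasks, the best shared embedding is within a polylogarithmic factor of concatenation. Tasks that are individually easy to embed can therefore exhaust a given dimension when they are combined through instructions.

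## Limitations

We do not prove that $\dim(A_1\oplus\dots\oplus A_r)\ge\sum_i\dim(A_i)/\mathrm{polylog}(N)$ for all nontrivial tasks. For general tasks, the linear bound uses the two-sided multi-vector score, which differs from standard MaxSim, and the single-vector bound loses a square. We do not know whether that loss is necessary.

The logarithmic factors are not optimized. They depend on $r$ and are too large to give numerical advice at current model sizes. Our bounds concern exact retrieval and facets that vary independently. Correlated notions of relevance can share dimensions, and we do not treat models that are allowed ranking errors.

## References

M. Agarwal, V. Agrawal, S. Basu, A. Garg, and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

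K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.

M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. *FOCS*, 2001.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 1986.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

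B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

S. Hanneke, S. Moran, and T. Waknine. Open problem: Direct sums in learning theory. *COLT*, 2024.

R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

O. Khattab and M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

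R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 1986.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 1964.

H. Su et al. One embedder, any task: Instruction-finetuned text embeddings. arXiv:2212.09741, 2022.

Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, and S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

O. Weller et al. FollowIR: Evaluating and teaching information retrieval models to follow instructions. arXiv:2403.15246, 2024.

O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

S. Zhang et al. Embedding subspace partitioning for dynamic multi-objective retrieval. arXiv:2609.30601, 2026.
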